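# Asymmetric Nash Seeking via a Single Inequality: A Short Proof of Global Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabbani, Mojahed, and Nazari proved that a projected gradient-response iteration converges linearly to the unique Nash equilibrium of a two-player game in which one player is known only through a best-response map. This paper gives a short, self-contained proof of their theorem. One chain of inequalities yields existence, uniqueness, and the rate. It needs no prior existence theorem and no Lipschitz or monotonicity estimate for the composite gradient operator. The opponent's reaction is never squared, so the same chain also gives a smaller contraction factor and a longer stepsize interval than the original statement. The robustness bound for inexact responses inherits both improvements.

## I. Introduction

A decision-maker can often predict how another agent will react without knowing that agent's objective. Rabbani, Mojahed, and Nazari [1] study Nash seeking in this setting: Player 1 takes projected gradient steps, and Player 2 answers through a Lipschitz best-response map. Their main result [1, Thm. 3] gives global linear convergence when the curvature of Player 1's cost outweighs the effect of Player 2's reaction.

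One class of proofs composes the gradient with the response map. It shows separately that the composite operator is Lipschitz and strongly monotone, and then applies the classical analysis of the projection method [2, Ch. 12]. The proof in [1] follows this route and invokes Banach's theorem. It also refers to a separate existence and uniqueness theorem, which rests on the theorems of Berge and Kakutani. The same iteration arises in performative prediction [3], [4]. There, Wang et al. [5, Eqs. (24), (26)] obtain the same factor by the same two estimates, relying on earlier work for the equilibrium.

A second class freezes the response and treats its variation as a bias [6], [7]. Wood, Bianchin, and Dall'Anese [7, Thm. 3.3] obtain in this way a rate sharper than those of [1] and the present paper. Their argument imports an existence lemma and the sharp contraction estimate for a gradient step. The usual proof of that estimate uses cocoercivity on the whole space. The hypotheses of [1] hold only on the feasible set, and a smooth convex function need not extend from a convex set with the same constant [8]. A more elementary form of this splitting, which bounds the frozen step by expanding a square, is familiar from the literature on strongly nonlinear variational inequalities [9].

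This paper works directly from the optimality condition of the projection. Only Player 1's own gradient step is squared. Player 2's reaction is paired once with the *new* displacement and then absorbed by taking the larger of the old and new displacements. The pairing is borrowed from the standard sensitivity argument for exact minimizers, as in [3] and [10, Thm. 1]. Existence follows from the usual proof of Edelstein's theorem [11] on a compact set.

These devices are classical, and the earlier contraction estimates were already elementary. What is offered is a proof with fewer steps and prerequisites, rather than a new principle or an optimal rate. The contributions are as follows:

- We prove [1, Thm. 3], including existence and uniqueness, from one chain of inequalities. Beyond inner-product algebra, we use only first-order conditions for convex functions and the attainment of a minimum on a compact set.
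- We show by the same argument that Player 1's own smoothness constant $L_1$ can replace the composite constant $L_G=L_1+L_{12}L_2$ in both the rate and the stepsize bound.
- We carry this replacement over to the inexact-response result [1, Thm. 4].

## II. Problem Formulation and Information Structure

Player $i$ chooses $x_i\in \mathrm X_i\subset\mathbb R^{n_i}$. Player 1 minimizes a cost $J_1(x_1,x_2)$ that is convex and differentiable in $x_1$, and knows Player 2 only through a best-response map $\mathrm{BR}_2:\mathrm X_1\to\mathrm X_2$. Write $g\triangleq\nabla_{x_1}J_1$.

A point $x$ of a convex set minimizes a differentiable convex function $f$ over that set if and only if $\langle\nabla f(x),z-x\rangle\ge0$ for every feasible $z$. Necessity follows by differentiating along the segment from $x$ to $z$, and sufficiency from the gradient inequality. Hence a feasible pair $(x_1^\star,x_2^\star)$ is a Nash equilibrium exactly when

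$$
x_2^\star=\mathrm{BR}_2(x_1^\star),\qquad
\langle g(x_1^\star,x_2^\star),\,z-x_1^\star\rangle\ge0\quad\forall z\in\mathrm X_1. \tag{1}
$$

This is the normal-cone condition of [1].

Let $\Pi$ be the Euclidean projection onto $\mathrm X_1$. Given a stepsize $\alpha>0$ and $x_1^0\in\mathrm X_1$, the iteration of [1] is

$$
x_2^k=\mathrm{BR}_2(x_1^k),\qquad x_1^{k+1}=T(x_1^k),\qquad
T(x)\triangleq\Pi\big(x-\alpha g(x,\mathrm{BR}_2(x))\big). \tag{2}
$$

## III. Existence, Uniqueness & Global Linear Convergence

The assumptions carry the labels used in [1]. That paper also requires $J_1$ to be jointly continuous and $\mathrm X_2$ to be convex and compact, which we do not need. Each inequality below is assumed for all $x,y\in\mathrm X_1$ and $v,v'\in\mathrm X_2$.

*Assumption A.1:* $\mathrm X_1$ is a nonempty compact convex set.

*Assumption B.1:* $J_1(\cdot,v)$ is differentiable and strongly convex with modulus $\mu>0$, that is,
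$$J_1(y,v)\ge J_1(x,v)+\langle g(x,v),y-x\rangle+\tfrac\mu2\|y-x\|^2.$$

*Assumption B.2:* $\|g(x,v)-g(x,v')\|\le L_{12}\|v-v'\|$, with $L_{12}\ge0$.

*Assumptions B.3–B.4:* The best response is single-valued and $\|\mathrm{BR}_2(x)-\mathrm{BR}_2(y)\|\le L_2\|x-y\|$, with $L_2\ge0$.

*Assumption C.1:* $\|g(x,v)-g(y,v)\|\le L_1\|x-y\|$.

As usual, we take $\mu\le L_1$. This is forced by B.1 and C.1 unless $\mathrm X_1$ is a single point, in which case the iteration starts and stays at the unique equilibrium.

**Theorem 1 (Global linear convergence).** *Let Assumptions A.1, B.1–B.4, and C.1 hold, with $m\triangleq\mu-L_{12}L_2>0$. Then the game has exactly one Nash equilibrium $(x_1^\star,x_2^\star)$. If $0<\alpha<2m/L_1^2$, the iterates (2) satisfy, for all $k\ge0$,*

$$
\|x_1^k-x_1^\star\|\le\sigma^k\|x_1^0-x_1^\star\|,\qquad
\|x_2^k-x_2^\star\|\le L_2\,\sigma^k\|x_1^0-x_1^\star\|, \tag{3}
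$$

*where*
$$\sigma\triangleq\sqrt{1-2\alpha m+\alpha^2L_1^2}\in[0,1).$$

*In particular, let $L_G\triangleq L_1+L_{12}L_2$. If $0<\alpha<2m/L_G^2$, then (3) holds with $\sigma$ replaced by*
$$\rho(\alpha)\triangleq\sqrt{1-2\alpha m+\alpha^2L_G^2}<1,$$
*which is [1, Thm. 3].*

*Proof.* By first-order optimality, a point $p\in\mathrm X_1$ equals $\Pi u$ if and only if $\langle p-u,z-p\rangle\ge0$ for all $z\in\mathrm X_1$. Comparison with (1) shows that the equilibria are exactly the pairs $(x,\mathrm{BR}_2(x))$ with $T(x)=x$. Adding the conditions for $\Pi u$ and $\Pi w$, each tested at the other point, gives

$$
\|\Pi u-\Pi w\|^2\le\langle u-w,\,\Pi u-\Pi w\rangle. \tag{4}
$$

Fix $\alpha\in(0,2m/L_1^2)$. For $x,y\in\mathrm X_1$, set $d=x-y$, $e=T(x)-T(y)$, and

$$
a=g(x,\mathrm{BR}_2(x))-g(y,\mathrm{BR}_2(x)),\qquad
b=g(y,\mathrm{BR}_2(x))-g(y,\mathrm{BR}_2(y)).
$$

Adding B.1 to its copy with $x$ and $y$ exchanged gives $\langle a,d\rangle\ge\mu\|d\|^2$. The Lipschitz assumptions give $\|a\|\le L_1\|d\|$ and $\|b\|\le L_{12}L_2\|d\|$. Starting from (4), we obtain

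$$
\begin{aligned}
\|e\|^2
&\le 2\langle d-\alpha a-\alpha b,\,e\rangle-\|e\|^2\\
&\le \|d-\alpha a\|^2+2\alpha\|b\|\,\|e\|\\
&\le (1-2\alpha\mu+\alpha^2L_1^2)\,\|d\|^2+2\alpha L_{12}L_2\,\|d\|\,\|e\|\\
&\le \sigma^2\max\{\|d\|,\|e\|\}^2 .
\end{aligned} \tag{5}
$$

The second line uses $2\langle s,e\rangle-\|e\|^2\le\|s\|^2$ and Cauchy–Schwarz. The last holds because the two coefficients are nonnegative (as $\mu\le L_1$) and sum to $\sigma^2$. Since $\sigma<1$, (5) rules out $\|e\|>\|d\|$, and therefore

$$
\|T(x)-T(y)\|\le\sigma\|x-y\|. \tag{6}
$$

Let $x_1^\star$ minimize the continuous function $r(x)=\|x-T(x)\|$ over $\mathrm X_1$. By (6),
$$r(x_1^\star)\le r(T(x_1^\star))\le\sigma\, r(x_1^\star),$$
so $x_1^\star$ is a fixed point. By (6) again, it is the only one. Iterating (6) with $y=x_1^\star$ gives the first bound in (3), and B.4 gives the second. The final assertion follows from $L_1\le L_G$. ∎

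The saving comes from the second line of (5). Bounding $\|e\|$ by $\|d-\alpha(a+b)\|$ would place the reaction $b$ inside a square, where it must be estimated twice: in the cross term, and again in the quadratic term. These are the monotonicity and Lipschitz estimates of [1], and the second produces $L_G$. In (5), the reaction enters once and only lowers $\mu$ to $m$.

The statement in [1] also lists $\rho(\alpha)>0$. Since $\rho(\alpha)^2=(1-\alpha m)^2+\alpha^2(L_G^2-m^2)$, this is true except when $L_G=m$ and $\alpha=1/m$. In that case $\rho(\alpha)=0$, the equilibrium is reached in one step, and (3) is read with $0^0=1$.

## IV. Robustness to Inexact Response Maps

Suppose now that Player 1 has only a model $\widehat{\mathrm{BR}}_2:\mathrm X_1\to\widetilde{\mathrm X}_2\supseteq\mathrm X_2$. As in [1], assume that $g$ is defined on $\mathrm X_1\times\widetilde{\mathrm X}_2$ and satisfies B.2 there, and that $\|\widehat{\mathrm{BR}}_2(x)-\mathrm{BR}_2(x)\|\le\varepsilon$ on $\mathrm X_1$. The iteration becomes

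$$
x_2^k=\widehat{\mathrm{BR}}_2(x_1^k),\qquad
x_1^{k+1}=\Pi\big(x_1^k-\alpha g(x_1^k,x_2^k)\big). \tag{7}
$$

**Theorem 2 (Robustness to response error).** *Under the hypotheses of Theorem 1, with $0<\alpha<2m/L_1^2$, the iterates (7) satisfy*

$$
\begin{aligned}
\|x_1^{k+1}-x_1^\star\|&\le\sigma\|x_1^k-x_1^\star\|+\alpha L_{12}\varepsilon,\\
\|x_2^k-x_2^\star\|&\le L_2\|x_1^k-x_1^\star\|+\varepsilon.
\end{aligned} \tag{8}
$$

*Hence, with $K\triangleq\alpha L_{12}/(1-\sigma)$,*

$$
\limsup_{k\to\infty}\|x_1^k-x_1^\star\|\le K\varepsilon,\qquad
\limsup_{k\to\infty}\|x_2^k-x_2^\star\|\le(L_2K+1)\varepsilon.
$$

*Proof.* By (4) and Cauchy–Schwarz, $\Pi$ is nonexpansive, so B.2 gives $\|x_1^{k+1}-T(x_1^k)\|\le\alpha L_{12}\varepsilon$. Together with (6), this proves the first inequality in (8). The second follows from B.4 and the error bound. The distances are bounded because $\mathrm X_1$ is compact, so taking upper limits in (8) finishes the proof. ∎

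Since $L_1\le L_G$ and $\sigma\le\rho(\alpha)$, Theorem 2 contains [1, Thm. 4].

## V. Numerical Example

For the tug-of-war cart in [1, Sec. VI], the reported constants are
$$(\mu,L_1,L_{12},L_2)=(0.3500,\ 0.4857,\ 0.1257,\ 0.9720).$$
The table evaluates both sets of guarantees at these values. No new simulation is involved.

| Guarantee | From [1] | From Theorems 1 and 2 |
|---|---|---|
| Upper end of the stepsize interval | 1.23 | 1.93 |
| Contraction factor at $\alpha=m/L_G^2$ | 0.927 | 0.899 |
| Contraction factor, optimized over $\alpha$ | 0.927 | 0.883 |
| Ultimate error of Player 1 at $\alpha=m/L_G^2$ | $1.06\,\varepsilon$ | $0.77\,\varepsilon$ |

## VI. Conclusion

The convergence theorem of [1], with the existence and uniqueness of its equilibrium, follows from the single chain (5). Keeping Player 2's reaction outside the square removes the need to analyze the composite operator and replaces $L_G$ by $L_1$ in the exact and inexact guarantees. The argument uses smoothness and a single-valued response, as the convergence theorem does. It does not replace [1, Thms. 1 and 2] under their weaker hypotheses.
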